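\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\per}{\operatorname{per}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Power-Law Tail of Complex Gaussian Permanents and the Sample Cost of Cross-Entropy Benchmarking}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $Y=|\per M|^2/N!$, where $M$ is an $N\times N$ complex Gaussian matrix. Its second moment, $N+1$, is the ideal linear cross-entropy score of dilute boson sampling. We find which values of $Y$ produce this moment. As $N\to\infty$ the density of $Y$ is $y^{-3}$ times an explicit amplitude, in the sense of $L^1$ convergence on a logarithmic scale. This holds for $y=N^a$ with $a>1/2$, and for $y=e^{N\zeta}$ with $0<\zeta<\eta_c\simeq0.1524$. We deduce the score measured by an ideal sampler with one Haar-random interferometer on at least $N^4$ modes. With $N^b$ samples, $b>1/6$, it is asymptotic to $(9N/2)^{1/3}[(b-1/6)\ln N]^{2/3}$, far below $N+1$. With $e^{N\zeta}$ samples it is an explicit fraction of $N+1$, which reaches one at $\zeta=\eta_c$. The main proof is a cavity argument that turns the symmetry between rows and columns into a transport equation for $\ln Y$.
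\end{abstract}

\maketitle

\section{Introduction}

An average can be known exactly and still be very hard to observe. The permanent of a random matrix is a good example. Let $M$ be an $N\times N$ matrix of independent standard complex Gaussians, and set
\[
Y=\frac{|\per M|^2}{N!}.
\]
Then $\langle Y\rangle=1$, and Aaronson and Arkhipov showed that $\langle Y^2\rangle=N+1$~\cite{AA}. The formula does not say which matrices are responsible for this value.

The question matters in photonics. In boson sampling with many more modes than photons, $Y$ is the probability of an outcome in units of the uniform probability. The linear cross-entropy test averages $Y$ over the observed outcomes, so that an ideal device has expected score $N+1$. Such reference values are now available well beyond the dilute regime~\cite{Kolarovszki,Mhiri}. An experiment, however, has one interferometer and finitely many samples. In Ref.~\cite{Kolarovszki} the convergence of the empirical score and its concentration over interferometers are tested numerically and left unproved.

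The moments of $Y$ are better understood than its distribution. They obey a duality between size and order~\cite{Fyodorov,Nezami}, and Nezami used representation theory to bound them and to conjecture the far tail~\cite{Nezami}. Kalai and Kindler resolved the second moment into Hermite degrees~\cite{KK}. For the left tail, Koehler and Leung proved the anticoncentration conjecture~\cite{KL}.

Our starting point is the work of Facchi, Mariano, Parisi, Pascazio and Scardicchio~\cite{FMPPS}. They computed $\langle Y^k\rangle$ from a replica-symmetric saddle point, which acquires a flat direction at $k=2$. From this they inferred a power law $A_N/y^3$ for the density below a threshold $e^{N\eta_c}$. Their method gives neither $A_N$ nor possible logarithmic factors, and they regard the power law as a limiting form rather than a separate regime. They also estimated from the variance that the cross-entropy test takes about $(4/3)^N$ samples, assuming that one interferometer behaves like the ensemble.

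Here we prove, for complex Gaussian matrices and in an $L^1$ sense, that the power law is a regime of its own, and we compute its amplitude. The second moment is spread continuously over all the scales $e^{N\zeta}$ with $0<\zeta<\eta_c$. A finite sample sees only part of this range. In the dilute regime specified below, a perfect device therefore scores about $N^{1/3}$, up to logarithms, with any sufficiently large polynomial number of samples. To exponential order, the full score takes $e^{N\eta_c}\simeq1.165^N$ samples.

It is known from importance sampling that the variance can misjudge a sample size. Chatterjee and Diaconis showed that the relevant quantity is the logarithm of the weight under the tilted law~\cite{CD}. Our task is to find the distribution of this logarithm, which here does not concentrate.

Section~\ref{sec:results} defines the tilted ensemble and states the two theorems on the density.

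Section~\ref{sec:exp} treats exponentially large permanents. It is a rigorous cavity calculation in the spirit of Ref.~\cite{MPV}, with an elementary form of the quantum de Finetti argument~\cite{HM}. Its main new step is an identity that follows from invariance under transposition and moves the system along the flat direction.

Section~\ref{sec:poly} treats polynomially large permanents, by a second-moment comparison with a spherical model near its spectral edge. A related comparison was used by Du and Huang for the critical Sherrington--Kirkpatrick model~\cite{DH}.

Section~\ref{sec:xeb} derives the measured score, and Section~\ref{sec:concl} lists the limitations. The Appendix contains the representation theory and a smoothing estimate.

\section{The tilted ensemble and the power law}
\label{sec:results}

The entries of $M$ have density $e^{-|z|^2}/\pi$. We write $\Pp$ for their law, $\langle\cdot\rangle$ for the average, and $P_N$ for the density of $Y$. The tilted ensemble and the truncated second moment are
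\begin{equation}
d\Q=\frac{Y^2}{N+1}\,d\Pp,\qquad \cK_N(y)=\langle Y^2;\,Y\le y\rangle .
\end{equation}

Let $\cE$ be an exponential variable of mean one. For $0\le t\le1/2$ define
\begin{equation}
\label{eq:v}
q=\sqrt{\frac t{1-t}},\qquad X=1-q+q\cE,\qquad
v(t)=2q(1-q)\,\E\Big[\frac{\cE}{X}\Big],\qquad \eta(t)=\int_0^tv(s)\,ds .
\end{equation}
The function $v$ is continuous, and positive on $(0,1/2)$. In closed form,
\begin{equation}
\label{eq:eta}
\eta(t)=\ln(1-t)-2t+2(1-t)\,\E[X^2\ln X].
\end{equation}
Indeed, repeated use of $\E u(X)=u(1-q)+q\,\E u'(X)$ reduces both $v$ and the derivative of~\eqref{eq:eta} to $2(1-q)-2(1-q)^2\E[1/X]$. Thus $\eta(t)\sim\frac43t^{3/2}$ for small $t$, and
\begin{equation}
\eta_c=\eta(1/2)=2-2\gamma_E-\ln2=0.15242\ldots,
\end{equation}
with $\gamma_E$ Euler's constant. This is the threshold found in Ref.~\cite{FMPPS}. Let $t(\zeta)$ be the inverse of $\eta$, extended by $1/2$ for $\zeta\ge\eta_c$.

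The parameter $t$ can be read off the matrix. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $MM^\dagger$, and define $\tau\in[0,1/2]$ by
\begin{equation}
\label{eq:tau}
\frac{\mu_1}{N}=4+\frac{\beta^2}{1+\beta},\qquad \beta=2\sqrt{\tau(1-\tau)},
\end{equation}
with $\tau=0$ if $\mu_1\le4N$ and $\tau=1/2$ if $\mu_1\ge9N/2$.

\begin{theorem}[Exponential scales]
\label{th:exp}
As $N\to\infty$, under $\Q$ the variable $\tau$ converges in law to the uniform distribution on $[0,1/2]$, and $N^{-1}\ln Y-\eta(\tau)\to0$ in probability. Moreover, with $y=e^{N\zeta}$,
\begin{equation}
\label{eq:th1}
\int_{-\infty}^{\infty}\big|y^3P_N(y)-A(\zeta)\big|\,d\zeta\to0,\qquad
A(\zeta)=\begin{cases}2/v(t(\zeta)),&0<\zeta<\eta_c,\\0,&\text{otherwise.}\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}[Polynomial scales]
\label{th:poly}
For every fixed $a_0$, as $N\to\infty$ and with $y=N^a$,
\begin{equation}
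\label{eq:th2}
\int_{-\infty}^{a_0}\Big|\Big(\frac{\ln N}{N}\Big)^{1/3}y^3P_N(y)-B(a)\Big|\,da\to0,\qquad
B(a)=\begin{cases}\big[\tfrac34(a-\tfrac12)\big]^{-1/3},&a>\frac12,\\0,&a\le\frac12.\end{cases}
\end{equation}
\end{theorem}

On polynomial scales, and in this averaged sense, the density is thus $[4N/(3\ln(y/\sqrt N))]^{1/3}\,y^{-3}$. Put $\Delta=N^{1/3}(\ln N)^{2/3}$. Integrating the two theorems gives, for fixed $\zeta\ge0$ and $a$,
\begin{equation}
\label{eq:K}
\frac{\cK_N(e^{N\zeta})}{N+1}\to2t(\zeta),\qquad
\frac{\cK_N(N^a)}{\Delta}\to\Big(\frac92\Big)^{1/3}\Big(a-\frac12\Big)_+^{2/3}.
\end{equation}

Equation~\eqref{eq:eta} has a replica interpretation, which is not used below. In the action of Ref.~\cite{FMPPS}, take a $k\times k$ field equal to $\sqrt{1-t}$ on the diagonal and $\sqrt t$ elsewhere. The resulting rate is $k(2-k)t+k\ln(1-t)+2\ln\E X^k$. At $k=2$ it vanishes for all $t$, and its $k$-derivative is $\eta(t)$.

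\section{Exponentially large permanents}
\label{sec:exp}

All random variables below depend on $N$. We write $F\approx G$ if $\langle|F-G|^2\rangle=o(N)$. A variable is \emph{small} if it is uniformly bounded and tends to zero in $\Q$-probability. Norms of matrices and tensors are Hilbert--Schmidt norms.

\subsection{Averaging over rows}

Let $x_1,\dots,x_N\in\mathbb C^N$ be the rows, let $\E_I$ average over the rows in $I$, and put $Y_I=\E_IY$. The permanent is multilinear and symmetric in its rows. Hence $Y=|\psi_I^\dagger\bigotimes_{i\in I}x_i|^2$ for a symmetric tensor $\psi_I$ that depends on the other rows. We denote by $\rho_I^{(a)}$ the $a$-body marginal of $\psi_I\psi_I^\dagger$.

Let $F$ be a positive combination of the $Y_I$. Given the other rows, $F/\E_iF$ is a convex combination of $1$ and of exponential variables of mean one. Jensen's inequality, applied to one row at a time, gives
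\begin{equation}
\label{eq:ratio}
\E_I\big[(F/\E_IF)^r\big]\le(\E\,\cE^r)^{|I|}\qquad(r\ge1\ \text{ or }\ -1<r\le0).
\end{equation}
In particular $\langle Y^k\rangle\le k!^N$. We call $\sum_Ic_IY_I$ \emph{tame} if the sizes $|I|$ and the sum $\sum_I|c_I|$ are bounded uniformly in $N$.

\begin{lemma}
\label{le:basic}
(a) $\langle Y_I^2\rangle=(N+1)/(|I|+1)$.
(b) If $W$ is small, then $WF\approx0$ for tame $F$, and $\E_IW$ is small for fixed $I$.
(c) If $F$ is a tame convex combination, then $\ln F-\ln Y$ is tight under $\Q$.
\end{lemma}

\begin{proof}
(a) Let $H=|I|$. Then $Y_I=\frac{H!}{N!}\sum\prod_{i\notin I}M_{i\sigma(i)}\overline M_{i\sigma'(i)}$, summed over pairs of injections with the same image. In the Wick expansion of $Y_I^2$, each row is contracted either within the two factors or across them. A set $C$ of crossed rows contributes exactly when the two unbarred injections map $C$ onto the same set. This holds for a fraction $1/\binom N{|C|}$ of the pairs. The result is $\sum_a\binom{N-H}a/\binom Na=(N+1)/(H+1)$.

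(b) We have $Y_I^2\le L^2Y^2+Y_I^2\one(Y<Y_I/L)$ and $Y^2\le L^2Y_I^2+Y^2\one(Y>LY_I)$. By~\eqref{eq:ratio}, the last term of each inequality has mean at most $\epsilon(L,|I|)N$, with $\epsilon\to0$ as $L\to\infty$. So a bounded $W$ is small if and only if $\langle Y_I^2|W|\rangle=o(N)$, uniformly over sets $I$ of a given size. Both claims follow, since $\langle Y_I^2|\E_IW|\rangle\le\langle Y_I^2|W|\rangle$.

(c) By (a) and~\eqref{eq:ratio}, $\langle Y_I/Y\rangle_\Q\le1$ and $\langle Y/Y_I\rangle_\Q\le6^{|I|}$. By convexity $F/Y$ and $Y/F$ also have bounded means.
\end{proof}

On $L^2(\Pp)$ consider the self-adjoint operator $T$, with $0\le T\le1$, and the averages $Z_H$:
\begin{equation}
T=\frac1N\sum_{i=1}^N(1-\E_i),\qquad Z_H=\binom NH^{-1}\sum_{|I|=H}Y_I .
\end{equation}
The variable $Z_H$ is the mean of $|\per|^2/(N-H)!$ over all square submatrices of size $N-H$. It is therefore invariant under row permutations and under transposition. From $(1-T)Z_H=\frac HNZ_H+(1-\frac HN)Z_{H+1}$ we get $Z_H\approx(1-T)^HY$ for fixed $H$. For a real polynomial $f(t)=\sum_Hc_H(1-t)^H$ we set $Z_f=\sum_Hc_HZ_H$, so that $Z_f\approx f(T)Y$.

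A uniformly bounded real variable $\Phi$, symmetric in the rows, is \emph{stable} if it differs by a small variable from one that does not depend on $x_1$. Products of stable variables are stable. By Lemma~\ref{le:basic}(b), $\Phi-\E_I\Phi$ is then small for fixed $I$, and $\E_1(\Phi F)\approx\Phi\,\E_1F$ for tame $F$. If $F$ is also symmetric in the rows, averaging over the row index gives $T(\Phi F)\approx\Phi\,TF$. Hence
\begin{equation}
\label{eq:commute}
f(T)\big(\Phi\,g(T)Y\big)\approx\Phi\,(fg)(T)Y
\end{equation}
for polynomials $f,g$, and by uniform approximation for continuous $f,g$.

Let $\Pi_{h,a}$ be the orthogonal projection that applies $\E_i$ to $h$ fixed rows and $1-\E_i$ to $a$ other fixed rows. Let $\Phi^\circ$ be independent of these rows, with $\Phi-\Phi^\circ$ small. For tame symmetric $F,G$,
\begin{equation}
\label{eq:proj}
\langle\Phi^\circ\,\Pi_{h,a}F\;\Pi_{h,a}G\rangle=\langle\Phi\,F\,(1-T)^hT^aG\rangle+o(N).
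\end{equation}
Indeed, the left side is $\langle\Phi^\circ F\,\Pi_{h,a}G\rangle$, and we may replace $\Phi^\circ$ by $\Phi$. In the expansion of $(1-T)^hT^a$, all but a fraction $O(1/N)$ of the terms have distinct row indices, and these terms are equal by symmetry.

\subsection{The order parameter}

The next lemma, proved in the Appendix, ties $T$ to the largest singular value.

\begin{lemma}
\label{le:sector}
Continuous functions of $\tau$ are stable, and $T(1-T)Y\approx\tau(1-\tau)Y$. Under $\Q$, in probability, $\mu_2/N\to4$, the empirical law of the $\mu_j/N$ tends to the Marchenko--Pastur law, and $(\mu_1/N-9/2)_+\to0$.
\end{lemma}

For a function $u$ of $t\in[0,1]$ write $\{u\}=u(\tau)+u(1-\tau)$.

\begin{proposition}
\label{pr:local}
For stable $\Phi$ and continuous real $f,g$,
\begin{equation}
\label{eq:local}
\langle\Phi\,f(T)Y\,g(T)Y\rangle=\frac N2\big\langle\Phi\,\{fg\}\big\rangle_\Q+o(N).
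\end{equation}
Under $\Q$ the variable $\tau$ is asymptotically uniform on $[0,1/2]$.
\end{proposition}

\begin{proof}
By~\eqref{eq:commute} and approximation we may take $f=1$ and $g$ a polynomial. The entries of $W_i=x_ix_i^\dagger-\one$ are orthonormal in $L^2(\Pp)$. So~\eqref{eq:proj} gives, with $|I|=h+a$,
\begin{equation}
\label{eq:purity}
\langle\Phi\,Y(1-T)^hT^aY\rangle=\big\langle\E_I\Phi\;\|\rho_I^{(a)}\|^2\big\rangle+o(N).
\end{equation}
Complementary marginals of a pure state have the same norm, so this expression is symmetric in $h$ and $a$. We may therefore replace $g(t)$ by $[g(t)+g(1-t)]/2$, which is a polynomial in $t(1-t)$. Lemma~\ref{le:sector} and~\eqref{eq:commute} now give~\eqref{eq:local}.

Finally $\langle YZ_H\rangle=(N+1)/(H+1)$, so that $\frac12\langle\tau^H+(1-\tau)^H\rangle_\Q\to1/(H+1)$. These are the moments of the uniform law on $[0,1]$.
\end{proof}

The last step is the flat Hermite spectrum of Ref.~\cite{KK}. Equation~\eqref{eq:local} adds that, locally, only the two degrees $N\tau$ and $N(1-\tau)$ are present.

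\subsection{The cavity state}

We single out rows $1$ and $2$. Sorting the sets $I$ by their intersection with $\{1,2\}$ gives
\begin{equation}
\label{eq:split}
Z_H=(x_1\otimes x_2)^\dagger\Gamma_H(x_1\otimes x_2)+x_1^\dagger\delta_Hx_1+x_2^\dagger\delta_Hx_2+\text{const},
\end{equation}
with coefficients that depend on the other rows. Here $\Gamma_H=\binom NH^{-1}\sum_{I\not\ni1,2}\rho^{(2)}_{I\cup\{1,2\}}$ is the two-body marginal of a positive operator on $\Sym^{H+2}\mathbb C^N$. Let $\gamma_H$ be its one-body marginal and $z_H$ its trace. Then $\delta_0=0$ and
\begin{equation}
\label{eq:delta}
\delta_H=\frac{H}{N-H+1}\,\gamma_{H-1}.
\end{equation}
The sets that meet $\{1,2\}$ are a fraction $O(1/N)$ of all sets. So $Z_H$ is $\approx$ the first term of~\eqref{eq:split}, which equals
\begin{equation}
\label{eq:wick}
z_H+\tr\gamma_H(W_1+W_2)+\tr\Gamma_H(W_1\otimes W_2).
\end{equation}
We collect the coefficients in the triple $\mathbf Z_H=(z_H,\gamma_H,\Gamma_H)$, with norm $|\mathbf Z|^2=z^2+2\|\gamma\|^2+\|\Gamma\|^2$. This is the mean square of~\eqref{eq:wick} over $x_1,x_2$. All these objects extend linearly from $Z_H$ to $Z_f$. By~\eqref{eq:proj} and~\eqref{eq:local}, the three averages
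\begin{equation}
\label{eq:three}
\langle\Phi^\circ z_fz_g\rangle,\quad\langle\Phi^\circ\tr\gamma_f\gamma_g\rangle,\quad\langle\Phi^\circ\tr\Gamma_f\Gamma_g\rangle
\qquad\text{equal}\qquad\frac N2\big\langle\Phi\,\{(1-t)^{2-a}t^afg\}\big\rangle_\Q+o(N)
\end{equation}
for $a=0,1,2$ respectively.

From now on fix a nonzero $C^1$ function $g$ with compact support in $(0,1/2)$. For each $H$ choose a polynomial $f$ so that $f\to g$ in $C^1[0,1]$ as $H\to\infty$. Limits are taken first in $N$ and then in $H$. We write $o_H(N)$ for an error whose ratio to $N$ vanishes in this double limit. Put
\[
\tau^\circ=\E_{\{1,2\}}\tau,\qquad q=q(\tau^\circ),\qquad\omega=g(\tau^\circ)(1-\tau^\circ)^{-H}.
\]
Let $P_w=ww^\dagger$, where $w$ is a unit eigenvector for the largest eigenvalue of $\gamma_H$.

\begin{lemma}
\label{le:rs}
Let $\mathbf R=(1,\,qP_w,\,q^2P_w\otimes P_w)$. Then
\[
\langle\omega^2|\mathbf Z_H-z_H\mathbf R|^2\rangle=o_H(N),\qquad\langle|\mathbf Z_f-\omega z_H\mathbf R|^2\rangle=o_H(N).
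\]
\end{lemma}

\begin{proof}
Let $\Pp_H$ be the probability measure proportional to $\omega^2z_H^2\,\Pp$. By~\eqref{eq:three} its normalization is $N\int g^2(1-t)^2dt+o_H(N)$.

Put $\rho=\gamma_H/z_H$ and $\rho_2=\Gamma_H/z_H$. These are marginals of a symmetric state of $L=H+2$ particles. In that state consider the observable $L^{-1}\sum_{j\le L}\rho_{(j)}$, where $\rho_{(j)}$ is $\rho$ acting on particle $j$. Its variance is nonnegative, which gives $\tr[\rho_2(\rho\otimes\rho)]\ge\|\rho\|^4-1/L$. Therefore
\[
\|\rho_2-\rho\otimes\rho\|^2+(\|\rho\|^2-q^2)^2\le\|\rho_2\|^2-2q^2\|\rho\|^2+q^4+2/L .
\]
Average the right side under $\Pp_H$ using~\eqref{eq:three}. The contributions of $t=\tau$ cancel. Those of $t=1-\tau$ carry a factor $q^{4H}$, and $q$ stays away from $1$ on the support of $g$. So the left side tends to zero in mean.

Let $r_1\ge r_2\ge\dots$ be the eigenvalues of $\rho$. Since $\rho_2$ vanishes on antisymmetric tensors,
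\[
\frac12\Big(\sum_{j\ge2}r_j^2\Big)^2\le\sum_{j<k}r_j^2r_k^2\le\|\rho_2-\rho\otimes\rho\|^2 .
\]
Hence $\|\rho-qP_w\|$ and $\|\rho_2-q^2P_w\otimes P_w\|$ tend to zero in $\Pp_H$-probability. They are bounded, and the first claim follows.

For the second, $\langle|\mathbf Z_f-\omega\mathbf Z_H|^2\rangle$ equals $\langle(Z_f-g(\tau)(1-\tau)^{-H}Z_H)^2\rangle+o(N)$. Expanding the square and using~\eqref{eq:local}, this is
\[
N\int_0^{1/2}\Big[(f(t)-g(t))^2+\big(f(1-t)-g(t)q(t)^{2H}\big)^2\Big]dt+o(N)=o_H(N).\qedhere
\]
\end{proof}

For the triple $\mathbf R$, expression~\eqref{eq:wick} equals $X_1X_2$, where $X_i=1-q+q\cE_i$ and $\cE_i=|w^\dagger x_i|^2$. Each new row thus multiplies $Z_H$ by an independent copy of the variable $X$ of~\eqref{eq:v}.

\subsection{The transport equation}

\begin{proposition}
\label{pr:transport}
Let $\Psi=\Psi_N$ be real functions with $\sup|\Psi|=O(N)$ and $\sup|\Psi'|=O(1)$, such that the Lipschitz constant of $\Psi'$ tends to zero. For every $C^1$ function $\chi$ with compact support in $(0,1/2)$,
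\begin{equation}
\label{eq:transport}
\big\langle N^{-1}\Psi(\ln Y)\,\chi'(\tau)+\Psi'(\ln Y)\,v(\tau)\chi(\tau)\big\rangle_\Q\to0 .
\end{equation}
\end{proposition}

\begin{proof}
By polarization it suffices to treat $\chi=t(1-t)g^2$. Put
\[
\bar z=\E_{\{1,2\}}Z_H,\qquad\Phi=N^{-1}\Psi(\ln Z_H),\qquad\Phi^\circ=N^{-1}\Psi(\ln\bar z).
\]
By Lemma~\ref{le:basic}(c), replacing $Y$ by $Z_H$ or $\bar z$ in $N^{-1}\Psi(\ln Y)$ or in $\Psi'(\ln Y)$ changes these variables by small ones. In particular they are stable, and so is $\Phi$.

\emph{The exact identity.} Let $F=Z_f$, and let $F_{ik}$ be the matrix with entries $(F_{ik})_{jl}=\partial^2F/\partial\overline M_{ij}\,\partial M_{kl}$. The function $F$ is real and invariant under $M\to M^T$. Writing out the indices, one sees that this map exchanges $\sum_{i,k}\tr(F_{ii}F_{kk})$ and $\sum_{i,k}|\tr F_{ik}|^2$. It also preserves $\Pp$ and $\Phi$. Separating $i=k$ from $i\ne k$, we obtain
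\begin{equation}
\label{eq:ward}
\big\langle\Phi\,[(\tr F_{11})^2-\|F_{11}\|^2]\big\rangle=(N-1)\langle\Phi\,G\rangle,\qquad G=\tr(F_{11}F_{22})-|\tr F_{12}|^2 .
\end{equation}
By~\eqref{eq:split}, and because $\Gamma_f$ is supported on symmetric tensors,
\begin{equation}
\label{eq:hess}
F_{11}=\gamma_f+\delta_f+\tr_2[\Gamma_f(\one\otimes W_2)],\qquad|\tr F_{12}|=|x_1^\dagger\gamma_fx_2|,
\end{equation}
and $F_{22}$ is obtained from $F_{11}$ by changing $W_2$ to $W_1$.

\emph{The terms without a logarithm.} We have $\tr F_{11}\approx\E_1F$ and $\|F_{11}\|^2=\E_1(F-\E_1F)^2$, and neither depends on $x_1$. By~\eqref{eq:proj} and~\eqref{eq:local}, the left side of~\eqref{eq:ward} is $\frac N2\langle\Phi\{(1-2t)f^2\}\rangle_\Q+o(N)$.

On the right, the leading terms cancel in the average over the two rows:
\[
\E_{\{1,2\}}G=\|\gamma_f+\delta_f\|^2-\|\gamma_f\|^2 .
\]
By~\eqref{eq:delta}, $N\delta_f+\gamma_{f'}$ is a finite combination of the $\gamma_j$ with coefficients $O(1/N)$. So~\eqref{eq:three} gives $(N-1)\langle\Phi^\circ G\rangle=-\frac N2\langle\Phi\{2t(1-t)ff'\}\rangle_\Q+o(N)$. The two terms combine into the derivative of $t(1-t)f^2$, which tends uniformly to $\chi'$. Hence
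\begin{equation}
\label{eq:half}
\frac N2\langle\Phi\,\chi'(\tau)\rangle_\Q=(N-1)\langle(\Phi-\Phi^\circ)G\rangle+o_H(N).
\end{equation}

\emph{The logarithmic term.} Put $\ell=\ln(Z_H/\bar z)$. By~\eqref{eq:ratio}, each of its moments over $x_1,x_2$ is bounded by an absolute constant. Through~\eqref{eq:hess}, $G$ is a quadratic function of $(\mathbf Z,\delta)$, defined for arbitrary triples. The $L^2$ norm over $x_1,x_2$ of the associated bilinear form is at most $C(|\mathbf Z|+\|\delta\|)(|\mathbf Z'|+\|\delta'\|)$. This follows from the independence of $W_1$ and $W_2$ and from $\E_{\{1,2\}}|x_1^\dagger\gamma x_2|^4\le4\|\gamma\|^4$.

By Taylor's formula, the right side of~\eqref{eq:half} is therefore $\langle\Psi'(\ln\bar z)\,\ell\,G\rangle+o_H(N)$. By Lemma~\ref{le:rs} we may replace $(\mathbf Z_f,\delta_f)$ by $(\omega z_H\mathbf R,0)$, which turns $G$ into $\omega^2z_H^2q^2(X_1X_2-\cE_1\cE_2)$. The same lemma shows that $Z_H/z_H-X_1X_2\to0$ and $\bar z/z_H\to1$ in $L^2(\Pp_H)$. So $\ell-\ln(X_1X_2)\to0$ in $\Pp_H$-probability, and in $L^2(\Pp_H)$ by the moment bound. An integration by parts gives
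\[
\E_{\{1,2\}}\big[(X_1X_2-\cE_1\cE_2)\ln(X_1X_2)\big]=2(1-q)\,\E[(1-\cE)\ln X]=-v(\tau^\circ).
\]
Using~\eqref{eq:three} once more, the right side of~\eqref{eq:half} becomes
\[
-\big\langle\Psi'(\ln\bar z)\,v(\tau^\circ)\,q^2\omega^2z_H^2\big\rangle+o_H(N)
=-\frac N2\big\langle\Psi'(\ln Y)\,v(\tau)\chi(\tau)\big\rangle_\Q+o_H(N).
\]
The average in~\eqref{eq:transport} does not depend on $H$, so it tends to zero.
\end{proof}

\subsection{From the transport equation to the density}

We use Gaussian hypercontractivity in the form $\langle|F|^4\rangle\le9^d\langle|F|^2\rangle^2$, for polynomials of degree $d$~\cite{Janson}. We also need the following lemma, proved in the Appendix. It excludes oscillations of the density on short scales.

\begin{lemma}
\label{le:smooth}
If $\Xi=\Xi_N$ are $C^1$ functions with $|\Xi|\le N^{1/4}$ and $|\Xi'|\le2$, then $\langle\Xi'(\ln Y)\rangle_\Q\to0$.
\end{lemma}

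\begin{proof}[Proof of Theorem~\ref{th:exp}]
We have $\Q(Y\le1)\le1/(N+1)$ and $\Q(Y\ge e^{2N})\le6^Ne^{-2N}$. So $(\tau,N^{-1}\ln Y)$ is tight under $\Q$. Let $(\tau_\infty,\zeta_\infty)$ be a subsequential limit in law. Then $\zeta_\infty\ge0$, and $\tau_\infty$ is uniform.

Take $\Psi(s)=N\varphi(s/N)$ in~\eqref{eq:transport}, with $\varphi$ smooth and compactly supported. We find that $(\partial_t+v\,\partial_\zeta)u$ has mean zero in the limit for $u=\chi(t)\varphi(\zeta)$. By density this holds for all $C^1$ functions $u$ with compact support in $(0,1/2)\times\mathbb R$. The choice $u=\chi(t)\varphi(\zeta-\eta(t))$ gives $\E[\chi'(\tau_\infty)\varphi(\xi)]=0$, where $\xi=\zeta_\infty-\eta(\tau_\infty)$. Thus $\xi$ is independent of $\tau_\infty$. Since $\zeta_\infty\ge0$ and $\eta(0)=0$, we get $\xi\ge0$.

For the opposite bound, let $f\ne0$ be continuous and supported in $[0,\epsilon]$, with $\epsilon<1/2$. Then $F=f(T)Y$ is a sum of terms that depend on at most $\epsilon N$ rows each, with degree at most two in each row. Its degree is at most $2\epsilon N$. By Cauchy--Schwarz, hypercontractivity and $\langle Y\rangle=1$,
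\[
\langle F^2;\,Y\ge e^{5\epsilon N}\rangle\le CN\,9^{\epsilon N}e^{-5\epsilon N/2}\to0 .
\]
Apply~\eqref{eq:local} with $\Phi$ a bounded nonnegative Lipschitz function of $N^{-1}\ln Y$ that vanishes below $5\epsilon$. It shows that $\zeta_\infty\le5\epsilon$ almost surely on $\{f(\tau_\infty)\ne0\}$. By independence $\xi\le5\epsilon$. Hence $\xi=0$, which proves the first part of the theorem.

Under $\Q$, the density of $N^{-1}\ln Y$ is $\frac N{N+1}y^3P_N(y)$, and the density of $\eta(\tau_\infty)$ is $A$. So~\eqref{eq:th1} asserts convergence in total variation. It suffices to prove
\begin{equation}
\label{eq:tv}
\langle u(\ln Y)\rangle_\Q-\int u(N\zeta)A(\zeta)\,d\zeta\to0
\end{equation}
for any sequence of continuous functions $u=u_N$ supported in $[0,2N]$ with $|u|\le1$.

Let $L=N^{1/4}$ and $\bar u(s)=L^{-1}\int_0^Lu(s+r)\,dr$. Then $\bar u-u=\Xi'$ with $\Xi(s)=\int_0^L(1-r/L)u(s+r)\,dr$. Lemma~\ref{le:smooth} lets us replace $u$ by $\bar u$ in the first term of~\eqref{eq:tv}. Continuity of translations in $L^1$ does the same in the second.

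Now apply~\eqref{eq:transport} with $\Psi(s)=\int_0^s\bar u$. The functions $\zeta\mapsto N^{-1}\Psi(N\zeta)$ are uniformly bounded and Lipschitz. The weak convergence just proved therefore evaluates the first term of~\eqref{eq:transport}, and an integration by parts in $t$ gives
\[
\langle\bar u(\ln Y)\,v(\tau)\chi(\tau)\rangle_\Q=2\int_0^{1/2}\bar u(N\eta(t))\,v(t)\chi(t)\,dt+o(1).
\]
Letting $v\chi$ increase to $1$ on $(0,1/2)$ yields~\eqref{eq:tv}.
\end{proof}

\section{Polynomially large permanents}
\label{sec:poly}

Polynomial scales carry a vanishing fraction of $\Q$ and need a separate argument. We use two results on the squared singular values $\lambda_1\ge\dots\ge\lambda_k$ of a $k\times(k+1)$ complex Gaussian matrix. The first is due to Ledoux and Rider~\cite{LR}:
\begin{equation}
\label{eq:LR}
\Pp\big(|\lambda_1-4k|\ge uk^{1/3}\big)\le Ce^{-u^{3/2}/C}\qquad(0\le u\le k^{2/3}).
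\end{equation}
The second follows from Theorem~1.1 of Collins-Woodfin and Le~\cite{CL}. For $(\ln\ln k)^2\ll u\ll(\ln k)^2$,
\begin{equation}
\label{eq:CL}
\sum_{j=1}^k\ln\Big|4+uk^{-2/3}-\frac{\lambda_j}{k+1}\Big|=k+\frac12uk^{1/3}-\frac16u^{3/2}+O_\Pp\big(\sqrt{\ln k}\big).
\end{equation}

Let $n=N-1$ and $Y_1=\E_1Y$. Then $Y=Y_1\cE$, with $\cE$ exponential and independent of the last $n$ rows. Let $\nu_1\ge\dots\ge\nu_n$ be the squared singular values of these rows. Averaging $Y_1$ over the singular vectors (see the Appendix) gives the spherical model
\begin{equation}
\label{eq:sph}
\widetilde Y=\langle Y_1\,|\,\nu\rangle=\frac{h_n(\nu)}{\langle h_n\rangle},\qquad\langle h_n\rangle=\frac{n!}2\binom{2n}n^2,
\end{equation}
where $h_n$ is the complete symmetric polynomial. Write $x=\nu_1=4n+r\Delta$, and let $\Omega=\{r\le K\}$ for a constant $K>0$.

Extending the sum $h_n=\sum_{j\le n}x^{n-j}h_j(\nu_2,\dots,\nu_n)$ to all $j$ defines
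\begin{equation}
\label{eq:hat}
\widehat Y(x)=\frac{x^{2n-1}}{\langle h_n\rangle\prod_{j\ge2}(x-\nu_j)},\qquad
0\le\widehat Y(x)-\widetilde Y(x)\le\widehat Y(x')\quad\text{for }\nu_2<x'\le x .
\end{equation}
The upper bound holds because the added terms decrease with $x$.

The ordered eigenvalues have density $\prod_{i<j}(\nu_i-\nu_j)^2\prod_j\nu_je^{-\nu_j}/((j-1)!\,j!)$. The square of the denominator in~\eqref{eq:hat} cancels the repulsion between $x$ and the other eigenvalues exactly:
\begin{equation}
\label{eq:cancel}
\widehat Y^2\,d\Pp=\one(x>\nu_2)\,\varrho(x)\,dx\;d\Pp'(\nu_2,\dots,\nu_n),\qquad
\varrho(x)=\frac{x^{4n-1}e^{-x}}{(n-1)!\,n!\,\langle h_n\rangle^2}.
\end{equation}
Here $\Pp'$ is the eigenvalue law for an $(n-1)\times n$ matrix. By Stirling's formula, $\varrho\le\frac14+o(1)$ everywhere, $\varrho=\frac14+o(1)$ for $|x-4n|=O(\Delta)$, and $\int\varrho=O(\sqrt N)$. By~\eqref{eq:LR}, the mean of $(4n-\nu_2)_+$ under $\Pp'$ is $O(N^{1/3})$. Consequently
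\begin{equation}
\label{eq:masses}
\langle\widehat Y^2\rangle=O(\sqrt N),\qquad\langle\widehat Y^2;\,r\le0\rangle=o(\Delta),\qquad\langle\widehat Y^2;\,\Omega\rangle=O(\Delta).
\end{equation}
The Appendix uses these bounds to show that the singular vectors do not matter on $\Omega$.

\begin{lemma}
\label{le:sph}
For fixed $K$, $\langle(Y_1-\widetilde Y)^2;\,\Omega\rangle=o(\Delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Fix $r>0$. By~\eqref{eq:LR}, $\Pp'(\nu_2<x)\to1$. Inserting~\eqref{eq:CL}, with $k=n-1$, and Stirling's formula into~\eqref{eq:hat}, we find
\begin{equation}
\label{eq:ar}
\frac{\ln\widehat Y}{\ln N}\to a(r)=\frac12+\frac{r^{3/2}}6\qquad\text{in $\Pp'$-probability.}
\end{equation}
Taking $x'=4n+r\Delta/2$ in~\eqref{eq:hat} shows that $\widetilde Y/\widehat Y\to1$ in $\Pp'$-probability. By~\eqref{eq:cancel}, \eqref{eq:masses} and bounded convergence, the measure $\Delta^{-1}\widetilde Y^2\one_\Omega\,d\Pp$ is within $o(1)$ in total variation of $\frac14\one(0<r\le K)\,dr\,d\Pp'$.

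For fixed $\nu_2,\dots,\nu_n$, the function $\ln\widetilde Y$ is increasing and convex in $\ln x$. Moreover $(4n/\Delta)\ln(x/4n)$ tends to $r$ together with its derivative. Convexity therefore upgrades~\eqref{eq:ar}: $\ln\widetilde Y/\ln N$ and its $r$-derivative converge in probability to $a$ and $a'$, uniformly on compact subsets of $(0,\infty)$. So under our measure the law of $\ln\widetilde Y/\ln N$ converges in total variation. The limit has density $1/(4a'(r))=B(a)/2$ on $(\frac12,a(K))$.

By Lemma~\ref{le:sph}, the weights $Y_1^2$ and $\widetilde Y^2$ differ by $o(\Delta)$ in $L^1(\Omega)$, and $Y_1/\widetilde Y\to1$ in the weighted measure. Now $\ln Y=\ln Y_1+\ln\cE$. The weight $\cE^2$ has mass $2$, and under it $\ln\cE$ has a fixed density. By continuity of translations in $L^1$ we may first replace $\ln Y_1$ by $\ln\widetilde Y$, and then drop $\ln\cE/\ln N$. Thus, under $\Delta^{-1}Y^2\one_\Omega\,d\Pp$, the law of $\ln Y/\ln N$ converges in total variation to $B(a)\,da$ on $(\frac12,a(K))$.

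Finally, \eqref{eq:LR} gives $\langle Y^2;\,Y\le N^{a_0},\,\Omega^c\rangle\le CN^{2a_0-K^{3/2}/C}$. Choose $K$ so large that this tends to zero and $a(K)>a_0$. The density of $\ln Y/\ln N$ under $\Delta^{-1}Y^2d\Pp$ is $(\ln N/N)^{1/3}y^3P_N(y)$, so~\eqref{eq:th2} follows.
\end{proof}

The two calculations are independent, and they match. With $r\Delta=4Nt$, as in~\eqref{eq:tau} for small $t$, the term $\frac16r^{3/2}\ln N$ equals $\frac43Nt^{3/2}$.

\section{Consequences for boson sampling experiments}
\label{sec:xeb}

{\bf The measured score}--- Consider $N$ single photons in a lossless Haar-random interferometer $U$ with $m$ modes. A collision-free outcome is a set $S$ of $N$ output modes. It has probability $p_S=|\per U_S|^2$, and there are $\mathcal C=\binom mN$ such outcomes. We draw $U$ once, collect $\cM$ independent ideal samples, and form
\begin{equation}
\mathcal X=\frac1\cM\sum_{j=1}^{\cM}\mathcal C\,p_{S_j},
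\end{equation}
where an outcome with a collision contributes zero.

\begin{theorem}
\label{th:xeb}
Let $N\to\infty$ with $m\ge N^4$. The following limits hold in probability over $U$ and the samples.
\begin{itemize}
\item[(a)] The exact score of the interferometer satisfies $\mathcal C\sum_Sp_S^2/(N+1)\to1$.
\item[(b)] If $\ln\cM/\ln N\to b\in[0,\infty)$, then $\mathcal X/\Delta\to(9/2)^{1/3}(b-\frac16)_+^{2/3}$.
\item[(c)] If $N^{-1}\ln\cM\to\zeta\in[0,\infty)$, then $\mathcal X/(N+1)\to2t(\zeta)$.
\end{itemize}
\end{theorem}

A perfect device with subexponentially many samples thus has a normalized score $\mathcal X/(N+1)$ that tends to zero. Reaching a fixed fraction $1-\varepsilon$ of the ideal value takes $e^{N\eta((1-\varepsilon)/2)+o(N)}$ samples. The estimate $(4/3)^N=e^{0.288N}$ of Ref.~\cite{FMPPS} is sufficient, but its exponent is almost twice $\eta_c$. For polynomial sample sizes, part (b) gives the asymptotic value with which a measured score should be compared.

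{\bf One interferometer}--- Let $Y_S$ be the value of $Y$ at $M=\sqrt m\,U_S$. Then $\mathcal Cp_S=cY_S$, with $c=\prod_{j<N}(1-j/m)\to1$. Put $\cK_U(y)=\mathcal C^{-1}\sum_SY_S^2\one(Y_S\le y)$. We claim that, for any sequence $y\le\infty$ with $\cK_N(y)\to\infty$,
\begin{equation}
\label{eq:selfav}
\cK_U(y)/\cK_N(y)\to1\qquad\text{in probability.}
\end{equation}
The case $y=\infty$ is part (a).

For $N\le d\le2N$, a $d\times N$ block of $\sqrt m\,U$ has the following density relative to the Gaussian law~\cite{Collins}:
\[
R=\prod_{i=1}^d\prod_{j=1}^N\Big(1-\frac{i+j-1}m\Big)\;\prod_{k=1}^N\Big(1-\frac{\mu_k}m\Big)_+^{m-d-N}e^{\mu_k},
\]
where the $\mu_k$ are its squared singular values. Each factor of the last product is largest at $\mu_k=d+N$. Hence $R\le e^{9N^3/m}=1+O(1/N)$ everywhere. On $\{\mu_1\le C_0N\}$ we also have $R\ge1-O(1/N)$. For $d=N$ and a large constant $C_0$, the Gaussian tail of the operator norm gives $\langle Y^2;\,\mu_1>C_0N\rangle\le24^{N/2}\,\Pp(\mu_1>C_0N)^{1/2}\to0$. So $\cK_U(y)$ has mean $\cK_N(y)+O(1)$.

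For the second moment, the upper bound on $R$ lets us treat the rows of two outcomes $S,S'$ as Gaussian. Disjoint pairs contribute at most $\cK_N(y)^2$. Pairs with $k\ge1$ common rows are a fraction at most $(N^2/m)^k$ of all pairs. Each contributes at most $\langle(\E_IY^2)^2\rangle$, where $|I|=N-k$. Now $\E_IY^2$ is a sum of squared moduli of polynomials of degree $2k$. Minkowski's inequality and hypercontractivity bound this contribution by $81^k(N+1)^2$, and the sum over $k\ge1$ is $O(N^4/m)$. The second moment is thus at most $(1+O(1/N))\cK_N(y)^2+O(1)$, which proves~\eqref{eq:selfav}.

{\bf Finitely many samples}--- Suppose first that $b>1/6$ or $\zeta>0$. For small $\epsilon>0$ let $y_\pm=N^{b+1/3\pm\epsilon}$ in case (b), and $y_\pm=e^{N(\zeta\pm\epsilon)}$ in case (c). Condition on $U$, and split $\mathcal X$ according to the size of $Y_S$. We use~\eqref{eq:K} and~\eqref{eq:selfav} throughout.

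The terms with $Y_S\le y_-$ have mean $c^2\cK_U(y_-)$ and variance at most $y_-\cK_U(y_-)/\cM$. Since $y_-\ll\cM\,\cK_N(y_-)$, they add up to $(1+o(1))\cK_N(y_-)$ in probability.

The terms with $y_-<Y_S\le y_+$ are nonnegative, with mean $c^2[\cK_U(y_+)-\cK_U(y_-)]$. Relative to $\cK_N(y_-)$, this vanishes when $N\to\infty$ and then $\epsilon\to0$.

The probability that some sample has $Y_S>y_+$ is at most
\[
\cM\Big[\frac{\cK_U(Ny_+)}{y_+}+\frac{\cK_U(\infty)}{Ny_+}\Big],
\]
which tends to zero in probability. Letting $\epsilon\to0$ in~\eqref{eq:K} gives (b) and (c).

If $b\le1/6$ or $\zeta=0$, the last two steps with $y_-=0$ and $y_+=N^{1/2+\epsilon}$ or $e^{\epsilon N}$ show that the limit is zero. This completes the proof of Theorem~\ref{th:xeb}.

\section{Conclusions}
\label{sec:concl}

For complex Gaussian permanents, the flat direction of the replica action at $k=2$ describes a continuous family of rare matrices. They are labelled by their largest singular value, their permanents have size $Y=e^{N\eta(t)+o(N)}$, and all values of $t\in(0,1/2)$ contribute equally to $\langle Y^2\rangle$. This produces the $y^{-3}$ law and fixes its amplitude. It also determines how the cross-entropy score of an ideal sampler grows with the number of samples.

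The results have several limitations. The densities converge in $L^1$ on a logarithmic scale, and we prove neither pointwise convergence nor a rate. For scales between the polynomial and the exponential ones we have only the bounds that follow by monotonicity. The condition $m\ge N^4$ is stronger than the condition $m\gg N^2$ that makes collisions rare. Real matrices, Hafnians and noisy devices are not treated.

\appendix
\section*{Appendix}

We use standard facts on representations of the unitary group~\cite{GW}. The expansion of permanent moments over Young diagrams was developed in Ref.~\cite{Nezami}.

{\bf Sectors and the outlier}--- This paragraph and the next prove Lemma~\ref{le:sector}. Under $M\to UMV$ with $U,V$ unitary, the holomorphic polynomials in $M$ split into inequivalent irreducible spaces, one for each partition $\lambda$. By Schur orthogonality, different spaces are orthogonal conditionally on the singular values. For an element of the space $\lambda$, the conditional mean of its squared modulus is proportional to the Schur polynomial $s_\lambda(\mu)$.

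The polynomial $p=\per M$ is a matrix element of $\Sym^N$. Pieri's rule gives $p^2=\sum_{J=0}^Np_J$, with $p_J$ in the space $(N+J,N-J)$. On the singular values we therefore have
\begin{equation}
\label{eq:mixture}
\Q=\sum_Jw_J\,\Q_J,\qquad w_J=\frac{\langle|p_J|^2\rangle}{\langle|p|^4\rangle},\qquad d\Q_J\propto s_{(N+J,N-J)}(\mu)\,d\Pp .
\end{equation}

The same space contains $M_{11}^{2J}(M_{11}M_{22}-M_{12}M_{21})^{N-J}$. So $\Q_J$ can be realized by tilting only the upper $2\times2$ corner of $M$. Apply Gram--Schmidt to the two rows of that corner. The result is a triangular matrix whose off-diagonal entry is a standard Gaussian. Its squared diagonal entries are gamma variables of shapes $N+J+2$ and $N-J+1$. If $J/N\to\beta$, then up to $o(1)$ in operator norm, $M/\sqrt N$ is a normalized Gaussian matrix plus an independent matrix with singular values $\sqrt{1\pm\beta}$.

For a perturbation of bounded rank with singular values $\theta_i$, the $i$th singular value of the sum tends to $\theta_i+1/\theta_i$ if $\theta_i>1$, and to $2$ otherwise (Ref.~\cite{BGN}, Theorem~2.8 and Sec.~3.1). The empirical spectral law is unaffected. Arguing along subsequences, we obtain the spectral statements of the lemma. We also obtain
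\begin{equation}
\label{eq:Jtau}
4\tau(1-\tau)-(J/N)^2\to0\qquad\text{in $\Q_J$-probability, uniformly in $J$.}
\end{equation}

Deleting row $1$ lowers $\mu_1$ by at most $\mu_1|u_1|^2$, where $u$ is the top left singular vector. By symmetry $\langle|u_1|^2\rangle_\Q=1/N$. Hence continuous functions of $\tau$ are stable.

{\bf The Casimir operator}--- On holomorphic polynomials of degree two in each row, define
\[
L_{ik}=x_i\cdot\frac{\partial}{\partial x_k},\qquad K_{ik}=\tfrac12L_{ik}L_{ki}-2\quad(i\ne k).
\]
Each $K_{ik}$ is self-adjoint, with eigenvalues $\frac12j(j+1)-2$ for $j=0,1,2$. The Casimir operator $\sum_{i,k}L_{ik}L_{ki}$ acts on the space $\lambda$ as $\sum_j\lambda_j(\lambda_j+N+1-2j)$. So the mean $\overline K$ of the $K_{ik}$ acts on $p_J$ as
\[
\frac{J(J+1)-2N}{N(N-1)}=(J/N)^2+O(1/N).
\]

If $b_1,b_2$ are symmetric bilinear forms in the rows $x_i,x_k$, direct differentiation gives
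\[
K_{ik}(b_1b_2)=\tfrac12\big[b_1(x_i,x_i)\,b_2(x_k,x_k)+b_1(x_k,x_k)\,b_2(x_i,x_i)\big].
\]
Let $I=\{1,\dots,2l\}$, and contract $K_{12}K_{34}\cdots K_{2l-1,2l}\,p^2$ with $\overline p^{\,2}$ over these rows. Each row has two Wick pairings. In every resulting term, each copy of $\psi_I$ is joined to each conjugate copy by $l$ lines. Therefore
\[
\E_I\big[\overline p^{\,2}\,K_{12}K_{34}\cdots K_{2l-1,2l}\,p^2\big]=N!^2\,4^l\,\|\rho_I^{(l)}\|^2 .
\]

Let $\Phi$ be a continuous function of $\tau$. In the expansion of $\overline K^{\,l}$, all but a fraction $O(1/N)$ of the terms have distinct indices. By stability and~\eqref{eq:purity},
\[
\big\langle\Phi\,Y\,[4T(1-T)]^lY\big\rangle=N!^{-2}\big\langle\Phi\,\overline p^{\,2}\,\overline K^{\,l}p^2\big\rangle+o(N)
=N\sum_Jw_J(J/N)^{2l}\langle\Phi\rangle_{\Q_J}+o(N).
\]
By~\eqref{eq:mixture} and~\eqref{eq:Jtau}, this equals $\langle\Phi\,Y^2[4\tau(1-\tau)]^l\rangle+o(N)$. The cases $l=0,1,2$ show that $T(1-T)Y-\tau(1-\tau)Y$ has mean square $o(N)$. This proves Lemma~\ref{le:sector}.

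{\bf Smoothing}--- We prove Lemma~\ref{le:smooth}. Write $M=\sigma uu'^\dagger+M^\perp$, where the first term is the top singular component. Fix the phases of the unit vectors $u,u'$ as functions of $M^\perp$, so that $\sigma$ is complex and $|\sigma|^2=\mu_1$. Given $M^\perp$, the $\Q$-density of $\sigma$ on $\{|\sigma|^2>\mu_2\}$ is proportional to
\[
D=|p|^4e^{-V(|\sigma|^2)},\qquad V(\mu)=\mu-2\sum_{j\ge2}\ln(\mu-\mu_j).
\]
Since $p$ is holomorphic in $\sigma$,
\begin{equation}
\label{eq:ddbar}
\partial\bar\partial D=\big(|\partial\ln D|^2-V'-\mu_1V''\big)D .
\end{equation}

Fix a small $\epsilon>0$. Choose a smooth $\kappa_0\ge0$ supported in $[4+2\epsilon,6]$, such that $\kappa_0(x)\sqrt{1-4/x}\le1$ with equality on $[4+3\epsilon,5]$. Put $\kappa=\kappa_0(\mu_1/N)\one(\mu_2\le(4+\epsilon)N)$. On its support $V'=O(1)$ and $V''=O(1/N)$. Integrating~\eqref{eq:ddbar} against $\kappa$ gives $\langle\kappa|\partial\ln D|^2\rangle_\Q=O(1)$. The radial derivative
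\[
R=\partial_{\mu_1}\ln D=2\,\partial_{\mu_1}\ln Y-V'
\]
obeys $|R|\le|\partial\ln D|/|\sigma|$. Hence $\langle\kappa|R|\rangle_\Q=O(N^{-1/2})$.

The integral of $\partial_{\mu_1}[\kappa\,\Xi(\ln Y)D]$ along almost every ray vanishes. It follows that
\[
\langle\kappa\,V'\,\Xi'(\ln Y)\rangle_\Q=O(N^{-1/4}).
\]
By the Marchenko--Pastur law, $V'(\mu_1)-\sqrt{1-4N/\mu_1}\to0$ in probability on the support of $\kappa$. Together with Lemma~\ref{le:sector}, this gives
\[
\limsup_N|\langle\Xi'(\ln Y)\rangle_\Q|\le2\limsup_N\Q\big(\mu_1\le(4+3\epsilon)N\big).
\]
By Proposition~\ref{pr:local} the right side tends to zero with $\epsilon$.

{\bf Comparison with the spherical model}--- We prove~\eqref{eq:sph} and Lemma~\ref{le:sph}. Regard the last $n$ rows as a map $M':\mathbb C^n\to\mathbb C^N$. Let $e\in\Sym^n\mathbb C^n$ be the unit vector with all occupation numbers equal to one. Let $\mathcal P$ project $\Sym^n\mathbb C^N$ on its $N$ collision-free basis vectors. Then $Y_1$ is proportional to $\|\mathcal P\,\Sym^n(M')e\|^2$, and by Schur's lemma its conditional mean is proportional to $h_n(\nu)$. The constant follows from the formula $\langle s_\lambda\rangle=s_\lambda(1^n)\prod_{(i,j)\in\lambda}(N+j-i)$. In rising factorials,
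\begin{equation}
\label{eq:schurmean}
\langle s_{(j,k)}\rangle=\frac{j-k+1}{j+1}\,\frac{(n)_j(N)_j}{j!}\,\frac{(n-1)_k(N-1)_k}{k!}.
\end{equation}
In the same way $h_k/\langle h_k\rangle=\langle Y_I\,|\,\nu\rangle$ when $1\in I$ and $|I|=N-k$. So Lemma~\ref{le:basic}(a) gives $\langle h_k^2\rangle\le N\langle h_k\rangle^2$ for $k\le n$.

The tensor square of $\Sym^n$ contains each representation $(n+J,n-J)$ once. Let $\mathcal P_J$ be the projector on it, and abbreviate $s_J=s_{(n+J,n-J)}$. Schur's lemma gives
\begin{equation}
\label{eq:second}
\langle Y_1^2\,|\,\nu\rangle=\frac1{\langle h_n\rangle^2}\sum_{J=0}^n\frac{\alpha_J}{\pi_J^{(n)}}\,\frac{\alpha'_J}{\pi_J^{(N)}}\,s_J(\nu).
\end{equation}
Here $\alpha_J=\|\mathcal P_J(e\otimes e)\|^2$ and $\alpha'_J=N^{-2}\tr[\mathcal P_J(\mathcal P\otimes\mathcal P)]$. The number $\pi_J^{(d)}$ is the relative dimension of the representation in $(\Sym^n\mathbb C^d)^{\otimes2}$. By Weyl's formula,
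\[
\pi_J^{(d)}=\frac{(2J+1)(d-1)}{(n+J+1)(n-J+d-1)}\,\frac{D_{n+J}D_{n-J}}{D_n^2},\qquad D_k=\binom{k+d-1}k .
\]

By Howe duality, $J$ is the total spin of the $SU(2)$ that mixes the two copies, and all our vectors have weight zero. For such a vector $\phi$, the expectation of a rotation by $\vartheta$ about a transverse axis is $\sum_J\|\mathcal P_J\phi\|^2\mathrm P_J(\cos\vartheta)$, with $\mathrm P_J$ the Legendre polynomials. A mode occupied once in each copy contributes a factor $\cos\vartheta$. A mode occupied in one copy only contributes $\cos(\vartheta/2)$. Hence
\[
\alpha_J=b_{n,J},\qquad\alpha'_J=\frac{b_{n,J}}N+\Big(1-\frac1N\Big)\frac{b_{n,J}+b_{n-1,J}}2,
\]
where $x^n=\sum_Jb_{n,J}\mathrm P_J(x)$. Explicitly, $b_{n,J}=(2J+1)\,n!/[(n-J)!!\,(n+J+1)!!]$ if $n-J$ is even, and $b_{n,J}=0$ otherwise.

Uniformly for $J\le n^{0.7}$, Stirling's formula shows that $\pi_J^{(n)}$, $\pi_J^{(N)}$ and $\alpha'_J$ are all
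\[
(1+o(1))\,\frac{2J+1}{2n}\,e^{-J^2/2n}.
\]
In the same range $\alpha_J$ is twice this for even $n-J$, and zero for odd $n-J$. The character of the symmetric square gives $2\sum_{n-J\text{ even}}s_J=h_n^2+h_n(\nu_1^2,\dots,\nu_n^2)$. The last term is at most $\nu_1^nh_n$, and on $\Omega$ we have $\nu_1^n/\langle h_n\rangle\le(e/4)^{n+o(n)}$. So the terms $J\le n^{0.7}$ of~\eqref{eq:second} contribute at most $(1+o(1))\langle\widetilde Y^2;\Omega\rangle+o(1)$ to $\langle Y_1^2;\Omega\rangle$.

For $J>n^{0.7}$ use $s_J\le h_{n+J}h_{n-J}$ and $h_{n+J}\le\nu_1^J\langle h_n\rangle\widehat Y$. From~\eqref{eq:schurmean} we have, for some $c>0$,
\[
\langle s_J\rangle\ge\frac cN\langle h_{n+J}\rangle\langle h_{n-J}\rangle,\qquad
\frac{\langle h_{n+J}\rangle}{\langle h_n\rangle}=\prod_{j=0}^{J-1}\frac{(2N+j-2)(2N+j-1)}{N+j}\ge c\,(4N)^Je^{cJ^3/N^2}.
\]
Cauchy--Schwarz, \eqref{eq:masses} and the bound on $\langle h_{n-J}^2\rangle$ then give
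\[
\frac{\langle s_J;\Omega\rangle}{\langle s_J\rangle}\le CN^2\exp\Big(\frac{KJ\Delta}N-\frac{cJ^3}{N^2}\Big).
\]
This is smaller than any power of $N$, because $J^2/N\gg\Delta$. The means of all the terms of~\eqref{eq:second} add up to $\langle Y_1^2\rangle\le N$, so these values of $J$ contribute $o(1)$.

Since $\Omega$ depends only on $\nu$, we have $\langle(Y_1-\widetilde Y)^2;\Omega\rangle=\langle Y_1^2;\Omega\rangle-\langle\widetilde Y^2;\Omega\rangle$. By~\eqref{eq:masses} this is $o(\Delta)$, which proves Lemma~\ref{le:sph}.

\end{document}
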